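# Recovery of Finite-Precision Subspace Projection Matrices below the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

An $N\times N$ projection matrix of rank $s$ has $s(N-s)$ degrees of freedom, barely fewer than a general symmetric matrix of the same low rank. We show that the difference becomes large when every entry is exactly a multiple of $1/m$. For $400\,s\log(3m)\le m\le N$, the logarithm of the number of such projection matrices has order $sm\log(eN/m)$. This is also the order of the number of linear measurements necessary and sufficient for a restricted isometry property. General symmetric contractions of rank at most $s$ and the same precision need order $sN$ measurements once $s\ge2$ and $m\ge C\sqrt N$.

For completion, we assume that $m\le N$, that the diagonal entries are $O(s/N)$, and that the other entries are at most $q/m$ in magnitude. Bernoulli sampling with density $O(q^2\log N/m)$ then gives relative squared error $O(s/m)$. Exact recovery is possible from the same order of randomly placed entries, together with $O(s^2\log N)$ adaptively chosen ones. This count is optimal up to logarithmic factors in an explicit range with $N\gtrsim s^2\log s$. In particular, the Gram matrix of every real equiangular tight frame of $N\ge4s$ vectors in $\mathbb R^s$ can be recovered from $O((N\sqrt s+s^2)\log N)$ entries. The decoders use exhaustive search and are not claimed to run in polynomial time.

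**Index Terms:** Subspace projection matrix, matrix sensing, matrix completion, integral lattice, equiangular tight frame

## I. Introduction

Sample bounds in low rank matrix recovery are governed by a parameter count. An $N\times N$ matrix of rank $s$ can be sensed stably with $O(sN)$ Gaussian measurements [3]. For completion, the line of work begun in [4] has recently reached the optimal order $\mu sN\log N$ for $\mu$-incoherent matrices [5], [6].

Shen and Gu [1], [2] asked whether a subspace projection matrix can be recovered from less information than a general matrix of the same rank. In [1] they proved a restricted isometry property (RIP) with $O(s(N-s))$ Gaussian measurements and studied completion under Bernoulli sampling. Since $s(N-s)$ is the dimension of the Grassmann manifold, no smaller order is possible for the whole manifold. For $s\le N/2$, the saving is therefore at most a constant factor.

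Restricting the values of the entries does not, in general, change the order either. Matrices of rank $s$ over a finite field still need order $sN$ measurements [7]. For finite-valued vectors, convex methods shift the phase transition [8]. Hadamard matrices combine a finite alphabet with orthogonality, and the counting bound of [9] saves a constant factor in the exponent.

### A. Motivation

A filter stored in fixed-point arithmetic has coefficients in $\frac1m\mathbb Z$. If the stored filter is exactly symmetric and idempotent, it is a projection matrix with denominator $m$. Many projection matrices used in signal design have this form, including those of real equiangular tight frames with $N>2s$ [12] and of the Kerdock mutually unbiased bases [13].

For such matrices, the question of [1] has a much stronger answer. Up to a logarithm, the denominator $m$ replaces the dimension $N$ in the sample complexity. For the Kerdock frames, about $\sqrt s\log N$ entries per row suffice on average, although each row is described by $s$ real parameters.

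The gain requires an exact projection matrix. A matrix obtained by rounding a generic projection matrix is not covered.

### B. Problem formulation

Logarithms are natural, and $C,c$ denote positive absolute constants. Let $\mathcal P_{N,s}$ be the set of real symmetric idempotent $N\times N$ matrices of rank $s\ge1$. For an integer $1\le m\le N$, put

$$\mathcal P^m_{N,s}:=\{\mathbf P\in\mathcal P_{N,s}: m\mathbf P\in\mathbb Z^{N\times N}\},\qquad D:=sm\log\frac{eN}{m}. \tag{1}$$

Our bounds for counting and sensing will match when

$$400\,s\log(3m)\le m\le N. \tag{2}$$

We observe $\mathbf y=\mathcal A(\mathbf P_0)+\mathbf w$, where $\mathcal A$ is linear, $\mathbf w$ is noise, and $\mathbf P_0$ lies in a known class $\mathcal C\subset\mathcal P^m_{N,s}$. Except in Section V, the estimate is

$$\hat{\mathbf P}\in\arg\min_{\mathbf P\in\mathcal C}\|\mathcal A(\mathbf P)-\mathbf y\|_2^2. \tag{3}$$

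### C. Contribution and paper organization

Our starting point is that $m\mathbf P$ is the Gram matrix of $N$ short vectors in an integral lattice of rank $s$. The lattice can be described once with $O(s^2\log(3m))$ bits. Each vector then costs a number of bits governed by its squared length, which can be far smaller than $s$.

Section II collects the tools. Section III counts the matrices in $\mathcal P^m_{N,s}$, both globally and near a given matrix, and determines the order of the RIP threshold under (2). Section IV proves nearly exact completion of flat matrices from noisy Bernoulli samples. Section V obtains exact completion of flat matrices with a few adaptive observations, and proves a lower bound that matches up to logarithms in a stated range. The main proofs are in the appendices.

Several ingredients come from earlier work. The count of short lattice vectors is due to Regev and Stephens-Davidowitz [10], by the polynomial method of [11]. Our constructions use the pigeonhole argument behind Siegel's lemma. The algorithm follows the test-then-read pattern of Krishnamurthy and Singh [15], but tests membership in a lattice where they test membership in a subspace.

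## II. Preliminary

### A. The lattice of a projection matrix

A lattice in $\mathbb R^s$ is *integral* if the inner product of any two of its elements is an integer. Its determinant, meaning that of the Gram matrix of a basis, is then a positive integer. Passing to a sublattice of index $n$ multiplies the determinant by $n^2$.

Write $\mathbf P\in\mathcal P^m_{N,s}$ as $\mathbf X\mathbf X^{\mathsf T}$ with $\mathbf X^{\mathsf T}\mathbf X=\mathbf I_s$, and let $u_1,\dots,u_N$ be the rows of $\sqrt m\,\mathbf X$. Then

$$\langle u_i,u_j\rangle=mP_{ij}\in\mathbb Z,\qquad \|u_i\|^2\le m,\qquad \sum_{i=1}^Nu_iu_i^{\mathsf T}=m\mathbf I_s. \tag{4}$$

Every nonzero vector in the integer span of the $u_i$ has squared length at least one. This span is therefore an integral lattice of rank $s$.

### B. Counting in integral lattices

The first lemma is a convenient form of the bound in [10].

**Lemma 1.** *For every integer $k\ge0$, an integral lattice in $\mathbb R^s$ has at most $\binom{s+2k}{2k}\le(s+1)^{2k}$ vectors of squared length at most $k$.*

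*Proof.* For each such vector $u$, consider the polynomial

$$f_u(x)=\prod_{t=-\|u\|^2}^{\|u\|^2-1}(\langle u,x\rangle-t),\qquad f_0=1.$$

It has degree at most $2k$, and $f_u(u)\ne0$. If $v\neq u$ is a lattice vector with $\|v\|\le\|u\|$, then $\langle u,v\rangle$ is one of the listed integers $t$, so $f_u(v)=0$. When the vectors are ordered by length, the matrix $(f_u(v))$ is triangular with nonzero diagonal. Hence the $f_u$ are linearly independent in a space of dimension $\binom{s+2k}{2k}$. □

**Lemma 2.** *Up to orthogonal transformations, at most $(3m^2)^{s^2}$ integral lattices in $\mathbb R^s$ contain $s$ independent vectors of squared length at most $m$. A strictly increasing chain of integral lattices starting from such a lattice has at most $\frac s2\log_2m$ steps.*

*Proof.* The $s$ vectors have at most $(2m+1)^{s^2}$ possible Gram matrices. They generate a lattice $\Lambda_1$ of determinant at most $m^s$. Hence an integral lattice containing $\Lambda_1$ does so with index $n\le m^{s/2}$. This proves the second assertion, since each step at least doubles the index.

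By duality, lattices containing $\Lambda_1$ with index $n$ correspond to sublattices of index $n$ in the dual of $\Lambda_1$. Their Hermite normal forms have at most $n^{s-1}$ possible diagonals, and at most $n^{s-1}$ fillings for each diagonal. Finally, $\sum_{n\le m^{s/2}}n^{2s-2}\le m^{s^2}$. □

### C. Concentration inequalities

We use the following standard bounds.

1. For $0<\epsilon<1$, $\ \mathbb P\{|\chi_M^2/M-1|>\epsilon\}\le2e^{-M\epsilon^2/8}$.
2. If $X$ is binomial and $x\ge6\,\mathbb EX$, then $\mathbb P\{X\ge x\}\le2^{-x}$.
3. A sum of $n$ martingale differences bounded by one exceeds $x$ in magnitude with probability at most $2e^{-x^2/(2n)}$.

We also use a special case of the matrix Chernoff bound for sampling without replacement.

**Lemma 3.** [16] *Suppose a finite collection of positive semidefinite $s\times s$ matrices has average $\lambda\mathbf I_s$, and each has norm at most $B$. The sum of $k$ members drawn without replacement has smallest eigenvalue below $k\lambda/2$ with probability at most $s\,e^{-k\lambda/(8B)}$.*

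## III. Finite-Precision Projection Matrix Sensing

### A. Counting and unique recovery

The basic estimate counts the finite-precision matrices in a Frobenius ball.

**Theorem 1.**

*(a) Let $\mathbf P\in\mathcal P_{N,s}$, $R>0$ and $K=\lfloor16mR\rfloor$. Then*

$$\#\{\mathbf Q\in\mathcal P^m_{N,s}:\|\mathbf Q-\mathbf P\|_F^2\le R\}\le(3m)^{3s^2}\binom{N(s+1)+2K}{2K}. \tag{5}$$

*In particular, $\log|\mathcal P^m_{N,s}|\le66D+3s^2\log(3m)$.*

*(b) Under (2), $\ D/32\le\log|\mathcal P^m_{N,s}|\le67D$.*

*Proof.* See Appendix A. □

Thus, under (2), a projection matrix with denominator $m$ carries the same order of information as the support of an $sm$-sparse vector of length $sN$. Its RIP threshold follows the same law.

**Theorem 2.** *Let $0<\epsilon\le1/3$ and $0<\delta<1$.*

*(a) Let $[\mathcal A(\mathbf P)]_j=\langle\mathbf A_j,\mathbf P\rangle$ for $j\le M$, where all entries of the $\mathbf A_j$ are independent $\mathcal N(0,1/M)$ variables. If*

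$$M\ge C\epsilon^{-2}\left(D+s^2\log(3m)+\log(1/\delta)\right),$$

*then with probability at least $1-\delta$, all distinct $\mathbf P,\mathbf Q\in\mathcal P^m_{N,s}$ satisfy*

$$1-\epsilon\le\frac{\|\mathcal A(\mathbf P-\mathbf Q)\|_2}{\|\mathbf P-\mathbf Q\|_F}\le1+\epsilon. \tag{6}$$

*(b) Under (2), every linear map into $\mathbb R^M$ that satisfies (6) has $M\ge cD$.*

*Proof.* See Appendix B. □

Under (2), the term $s^2\log(3m)$ is at most $D/400$. For fixed $\epsilon$, the threshold therefore has order exactly $D$.

**Remark 1.** Precision and low rank alone do not give this saving. Let $s\ge2$ and $r=\lfloor s/2\rfloor$, and consider

$$\frac1m\begin{pmatrix}\mathbf 0&\mathbf B\\ \mathbf B^{\mathsf T}&\mathbf 0\end{pmatrix},\qquad \mathbf B\in\{\pm1\}^{r\times(N-r)}.$$

These matrices are symmetric, have rank at most $s$, and have denominator $m$. When $m\ge C\sqrt N$, at least half of them have operator norm at most one. Among those, greedy selection gives $e^{csN}$ choices of $\mathbf B$ that pairwise differ in at least a quarter of their entries. The volume argument of Appendix B then forces $M\ge csN$. For $m\asymp\sqrt N$ and $s\le c\sqrt N/\log N$, projection matrices need only $O(s\sqrt N\log N)$ measurements.

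### B. Robustness

The RIP controls the effect of noise as in [1, Proposition 1]. Discreteness adds exact recovery for small noise.

**Proposition 1.** *If (6) holds and $\mathcal C=\mathcal P^m_{N,s}$, then $\|\hat{\mathbf P}-\mathbf P_0\|_F\le2\|\mathbf w\|_2/(1-\epsilon)$. If also $\|\mathbf w\|_2<(1-\epsilon)/(2m)$, then $\hat{\mathbf P}=\mathbf P_0$.*

*Proof.* Minimality in (3) gives $\|\mathcal A(\hat{\mathbf P}-\mathbf P_0)\|_2\le2\|\mathbf w\|_2$, and (6) gives the first claim. Distinct members of $\mathcal C$ are at distance at least $1/m$. □

## IV. Finite-Precision Projection Matrix Completion

Suppose now that each entry is observed independently with probability $\rho$. Theorem 1 already gives a uniform guarantee. By a union bound, with probability at least $1-\delta$, any two members of $\mathcal P^m_{N,s}$ that agree on the sample differ in at most

$$\rho^{-1}\left(132D+6s^2\log(3m)+\log(1/\delta)\right)$$

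entries. To control the Frobenius error, we need the entries to be spread out.

**Definition 1.** *Let $q\ge1$ and $1\le\mu\le N/(4s)$. A matrix $\mathbf P\in\mathcal P^m_{N,s}$ is $(q,\mu)$-flat if*

$$|P_{ij}|\le q/m\quad(i\ne j),\qquad P_{ii}\le\mu s/N.$$

*The set of these matrices is denoted by $\mathcal F(q,\mu)$.*

Let each observed entry carry independent $\mathcal N(0,\sigma^2)$ noise, and define the effective density

$$\rho_\sigma:=\rho\left(1-e^{-1/(8m^2\sigma^2)}\right),\qquad\rho_0:=\rho.$$

**Theorem 3.** *Fix $\mathbf P_0\in\mathcal F(q,\mu)$ and take $\mathcal C=\mathcal F(q,\mu)$ in (3). If*

$$\rho_\sigma\ge\frac{2560\,q^2\log N}{m}, \tag{7}$$

*then with probability at least $1-1/N$, every minimizer differs from $\mathbf P_0$ in at most $18s^2\log N/\rho_\sigma$ off-diagonal entries, and*

$$\frac{\|\hat{\mathbf P}-\mathbf P_0\|_F^2}{\|\mathbf P_0\|_F^2}\le\frac{360\,q^2s\log N}{m^2\rho_\sigma}\le\frac{s}{7m}. \tag{8}$$

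*Proof.* See Appendix C. □

**Remark 2.** Write $q/m=\alpha\sqrt s/N$, so that $\alpha$ is the regularity parameter of [1] applied to the off-diagonal entries. For $\sigma=O(1/m)$, condition (7) asks for an expected number of samples of order

$$\frac{q^2N^2\log N}{m}=\alpha^2sm\log N=\alpha q\,N\sqrt s\log N. \tag{9}$$

When $\alpha$ and $q$ are bounded, this is $O(\sqrt s\log N)$ samples per row.

## V. Exact Completion by Lattice Growth

The remaining error in Theorem 3 comes from the cost of identifying the lattice. A few adaptive observations remove it. The method in Table I keeps the lattice generated by the vectors found so far. It first looks for the next vector in that lattice, and reads enough entries to solve for the vector only when this search fails.

A *full read* of index $i$ observes $P_{ii}$ and the entries $P_{ij}$, where $j$ runs over the indices of a maximal independent subset of the vectors already found. It costs at most $s+1$ entries. By (4), it determines the component of $u_i$ in their span and the length of its orthogonal component. If the latter is nonzero, it is placed along a new coordinate axis.

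**TABLE I. Lattice growth algorithm**

> **Input:** $N,s,m,q,\mu$ and noiseless access to the entries of $\mathbf P=\mathbf P_0$.
>
> **Initialize:** Put $k_0=\lceil24\mu s\log N\rceil$ and $\ell=\lceil40q^2N\log N/m\rceil$. Relabel the indices in uniformly random order. Find $u_i$ for $i\le\min(k_0,N)$ by full reads.
>
> **For** $i=k_0+1,\dots,N$ **do:**
> 1. Draw $\ell$ independent uniform indices $j<i$ and observe these entries $P_{ij}$.
> 2. Search the integer span of $u_1,\dots,u_{i-1}$ for a vector $v$ with $|\langle v,u_j\rangle|\le q$ for all $j<i$, and $\langle v,u_j\rangle=mP_{ij}$ for all drawn $j$.
> 3. If such a vector exists, set $u_i=v$. Otherwise find $u_i$ by a full read.
>
> **Output:** $\hat P_{ij}=\langle u_i,u_j\rangle/m$.

The positions in step 1 can all be drawn before any entry is seen.

**Theorem 4.** *For every $\mathbf P_0\in\mathcal F(q,\mu)$, with probability at least $1-2/N$ the algorithm returns $\mathbf P_0$. On this event it observes $O(q^2N^2\log N/m)$ entries in step 1 and $O(\mu s^2\log N)$ entries in full reads.*

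*Proof.* See Appendix D. □

**Corollary 1.** *Let $N\ge4s$. The Gram matrix of any real equiangular tight frame of $N$ unit vectors in $\mathbb R^s$ is recovered by this algorithm from $O((N\sqrt s+s^2)\log N)$ entries, with probability at least $1-2/N$. The number of such Gram matrices is at most $\exp O((N\sqrt s+s^2)\log N)$.*

*Proof.* The Gram matrix is $\mathbf I+\mathbf S/\gamma$, where $\mathbf S$ has zero diagonal and entries $\pm1$ elsewhere, and $\gamma^2=s(N-1)/(N-s)$. We recall the classical integrality argument (see [12]). The eigenvalue $-\gamma$ of $\mathbf S$ has multiplicity $N-s>N/2$, so it has no other algebraic conjugate and is an integer. The rational eigenvalue $m=\gamma N/s$ of $\gamma\mathbf I+\mathbf S$ is then an integer too. Thus $(\gamma\mathbf I+\mathbf S)/m\in\mathcal F(1,1)$, with

$$N/\sqrt s\le m\le\min\{N,\ N\sqrt{2/s}\}.$$

Theorems 4 and 1 apply. □

**Remark 3.** Taylor's equiangular frames [14] have $N=p^3+1$ and $s=p^2-p+1$ for odd prime powers $p$. They are recovered from $O(p^4\log p)$ entries, while $s(N-s)\asymp p^5$. The Kerdock frames [13] have $s=4^k$, $N=s(s+2)/2$, $m=N/\sqrt s$ and $q=\mu=1$. They are recovered from $O(s^{5/2}\log s)$ entries, while $s(N-s)\asymp s^3$.

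The next result shows that the order $sm$ in (9) cannot be improved by more than logarithmic factors.

**Theorem 5.** *There is an absolute constant $C_1$ with the following property. Suppose that*

$$s\ge C_1,\qquad C_1s^2\log s\le N\le2^{\sqrt s},\qquad N/\sqrt s\le m\le N/20,$$

*and put $q=C_1(m\sqrt s/N)\log N$. Any algorithm, possibly adaptive and randomized, that recovers each member of $\mathcal F(q,120)$ with probability at least $1/2$ from at most $T$ entries has*

$$T\ge c\,sm/\log N.$$

*Proof.* See Appendix E. □

For the same class, Theorem 4 uses $O(sm\log^3N)$ entries.

## VI. Conclusion

For exact projection matrices with denominator $m$, the parameter count $s(N-s)$ can greatly overstate the information needed for recovery. Under (2), the correct order for stable sensing is $sm\log(eN/m)$. For the flat matrices of Theorem 5, the correct order for exact adaptive completion is $sm$ up to logarithms.

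Three questions remain. We do not know whether Bernoulli samples at density (7) alone give exact recovery. We have no polynomial-time decoder at these sample sizes. Finally, the term $s^2\log(3m)$ prevents our bounds from improving on the parameter count when $s$ is proportional to $N$, a regime that includes the counting of Hadamard matrices of square order.

## Appendix A: Proof of Theorem 1

### A. Upper bound

Write $\mathbf P=\mathbf X\mathbf X^{\mathsf T}$ with $\mathbf X^{\mathsf T}\mathbf X=\mathbf I_s$, and let $a_1,\dots,a_N$ be the rows of $\sqrt m\,\mathbf X$. These vectors stay fixed.

Take $\mathbf Q$ in the set counted by (5). By polar decomposition, we can write $\mathbf Q=\mathbf Y\mathbf Y^{\mathsf T}$ with $\mathbf Y^{\mathsf T}\mathbf Y=\mathbf I_s$ and $\mathbf X^{\mathsf T}\mathbf Y$ positive semidefinite. In terms of the principal angles $\theta_j$,

$$\|\mathbf X-\mathbf Y\|_F^2=2\sum_j(1-\cos\theta_j)\le2\sum_j\sin^2\theta_j=\|\mathbf P-\mathbf Q\|_F^2\le R.$$

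Let $u_i$ be the rows of $\sqrt m\,\mathbf Y$, and put $k_i=\lfloor16\|u_i-a_i\|^2\rfloor$. Then $\sum_ik_i\le K$.

Fix representatives of the lattices in Lemma 2. Also fix a net of the orthogonal group, of radius $1/(4\sqrt m)$ in operator norm and of size at most $(1+8\sqrt m)^{s^2}$. Applying the net to the representatives gives a list of at most

$$(3m^2)^{s^2}(1+8\sqrt m)^{s^2}\le(3m)^{3s^2}$$

integral lattices. This list does not depend on $\mathbf Q$.

The $u_i$ generate $\mathbf O\Lambda_0$ for some representative $\Lambda_0$ and some orthogonal $\mathbf O$. Let $\mathbf O'$ be the nearest point of the net, and set $v_i=\mathbf O'\mathbf O^{\mathsf T}u_i$. These vectors lie in the listed lattice $\Lambda=\mathbf O'\Lambda_0$ and have Gram matrix $m\mathbf Q$. Since $\|u_i\|\le\sqrt m$, we have $\|v_i-u_i\|\le1/4$. Consequently

$$\|v_i-a_i\|<\tfrac14\sqrt{k_i+1}+\tfrac14\le\tfrac12\sqrt{k_i+1}.$$

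Two points of $\Lambda$ in this open ball have integer squared distance less than $k_i+1$, hence at most $k_i$. By Lemma 1, the ball contains at most $\binom{s+2k_i}{2k_i}$ points of $\Lambda$.

The $v_i$ determine $\mathbf Q$, so the number of matrices is at most

$$(3m)^{3s^2}\sum_{k_1+\dots+k_N\le K}\ \prod_{i=1}^N\binom{s+2k_i}{2k_i}.$$

The $i$-th factor counts monomials of degree exactly $2k_i$ in $s+1$ variables. The sum is therefore at most the number of monomials of degree at most $2K$ in $N(s+1)$ variables. This proves (5).

We have

$$\log\binom{a+b}{b}\le b\log\big(e(1+a/b)\big), \tag{10}$$

and the right side increases in both $a$ and $b$. Any two matrices in $\mathcal P_{N,s}$ have squared distance at most $2s$. Taking $R=2s$, $a=2Ns$ and $b=64ms$, we bound the logarithm of the binomial coefficient in (5) by

$$64ms\log\left(e\Big(1+\frac{N}{32m}\Big)\right)\le66D.$$

This finishes part (a) and gives the upper bound in part (b).

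### B. Lower bound

We construct integer $s\times N$ matrices $\mathbf W$ with $\mathbf W\mathbf W^{\mathsf T}=m\mathbf I_s$. Each gives a matrix $\mathbf P=\mathbf W^{\mathsf T}\mathbf W/m$ in $\mathcal P^m_{N,s}$.

Reserve four private columns for each row, in which all other rows vanish. By (2), there remain $N'=N-4s\ge N/2$ common columns. Put $k=\lfloor m/4\rfloor\ge m/8$.

Suppose some rows have been chosen, with entries in $\{0,\pm1\}$ on the common columns. Classify the vectors in $\{0,1\}^{N'}$ of weight $k$ by their inner products with those rows. There are at most $(2k+1)^s\le m^s$ classes. Fix $a_0$ in a largest class. As $a$ ranges over that class, the differences $a-a_0$ give at least

$$\binom{N'}k m^{-s}\ge(2N/m)^{m/8}m^{-s}$$

distinct vectors in $\{0,\pm1\}^{N'}$. Each is orthogonal to the earlier rows and has squared length at most $2k\le m$. By Lagrange's four-square theorem, the private columns can bring its squared length to exactly $m$.

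It remains to bound the number of $\mathbf W$ that give the same $\mathbf P$. Choose a set $I$ of $s$ indices with $\mathbf P_{I,I}$ invertible. Then the submatrix $\mathbf W_I$ of these columns is invertible, and

$$\mathbf W=m\,(\mathbf W_I^{\mathsf T})^{-1}\mathbf P_{I,:}. \tag{11}$$

There are at most $(2\sqrt m+1)^{s^2}\le m^{s^2}$ choices of $\mathbf W_I$. Therefore

$$\log|\mathcal P^m_{N,s}|\ge\frac{sm}8\log\frac{2N}m-2s^2\log m\ge\frac D{16}-\frac D{200}\ge\frac D{32}.\qquad\square$$

## Appendix B: Proof of Theorem 2

For a fixed pair, the square of the ratio in (6) has the law of $\chi_M^2/M$. The usual union bound [17] shows that (6) fails with probability at most $2|\mathcal P^m_{N,s}|^2e^{-M\epsilon^2/8}$. Theorem 1(a) now gives part (a).

For part (b), choose an absolute constant $\kappa>0$ such that

$$32\kappa\log\left(e\Big(1+\frac1{16\kappa}\Big)\right)\le\frac1{128}.$$

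Apply (5) and (10) with $R=\kappa s$. Under (2), the logarithm of the number of matrices in the ball is at most

$$3s^2\log(3m)+32\kappa ms\log\left(e\Big(1+\frac N{16\kappa m}\Big)\right)\le\frac{3D}{400}+\frac D{128}\le\frac D{64}.$$

Take a maximal subset of $\mathcal P^m_{N,s}$ with pairwise distances greater than $\sqrt{\kappa s}$. By Theorem 1(b), it has at least $e^{D/64}$ elements. By (6), their images are $\frac23\sqrt{\kappa s}$-separated and lie in a ball of radius $\frac43\sqrt{2s}$ in $\mathbb R^M$. Comparing volumes gives

$$e^{D/64}\le\left(1+4\sqrt{2/\kappa}\right)^M.\qquad\square$$

## Appendix C: Proof of Theorem 3

Write $\mathbf P=\mathbf P_0$, and suppose that $\mathbf Q\in\mathcal F(q,\mu)$ differs from $\mathbf P$ in exactly $t$ off-diagonal entries.

We first bound their distance. Let $p_i$ and $p_i'$ be the $i$-th rows of $\mathbf P$ and $\mathbf Q$ with the diagonal entry removed. Idempotency gives $\|p_i\|^2=P_{ii}-P_{ii}^2\le1/4$, and likewise for $p_i'$. Hence

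$$|P_{ii}-Q_{ii}|\,(1-P_{ii}-Q_{ii})=\left|\|p_i\|^2-\|p_i'\|^2\right|\le\|p_i-p_i'\|.$$

Both diagonal entries are at most $1/4$, so $|P_{ii}-Q_{ii}|\le2\|p_i-p_i'\|$. It follows that

$$\|\mathbf P-\mathbf Q\|_F^2\le5\sum_i\|p_i-p_i'\|^2\le\frac{20q^2t}{m^2}. \tag{12}$$

Next we count the possible $\mathbf Q$. Since $N\ge4s$ and $m\le N$, both $3m$ and $N(s+1)+1$ are at most $N^2$. Apply (5) with $K\le320q^2t/m$, and use $\binom{a+b}b\le(a+1)^b$. By (7), the number of possible $\mathbf Q$ is at most

$$N^{6s^2}\exp\left(\frac{1280\,q^2t\log N}m\right)\le N^{6s^2}e^{\rho_\sigma t/2}.$$

For a fixed $\mathbf Q$, put $z=\mathcal A(\mathbf Q-\mathbf P)$. The matrix $\mathbf Q$ fits the data at least as well as $\mathbf P$ only if $\langle\mathbf w,z\rangle\ge\|z\|^2/2$. Given the sampled positions, this has probability at most $e^{-\|z\|^2/(8\sigma^2)}$. Each sampled differing entry contributes at least $m^{-2}$ to $\|z\|^2$. Averaging over the positions bounds the probability by $(1-\rho_\sigma)^t$. The same bound holds for $\sigma=0$, since then no differing entry may be sampled.

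Put $t_0=18s^2\log N/\rho_\sigma$. The probability that some minimizer has $t>t_0$ is at most

$$\sum_{t_0<t\le N^2}N^{6s^2}e^{-\rho_\sigma t/2}\le N^{2-3s^2}\le\frac1N.$$

Finally, (8) follows from (12), (7) and $\|\mathbf P\|_F^2=s$. □

## Appendix D: Proof of Theorem 4

If $k_0\ge N$, all indices are read fully and the claim is immediate. Otherwise, let $u_1,\dots,u_N$ be the true vectors of (4), in the random order. Let $\Lambda_i$ be the integer span of the first $i$ of them.

Apply Lemma 3 to the matrices $u_ju_j^{\mathsf T}$, with $\lambda=m/N$ and $B=m\mu s/N$. Except with probability $Ns\,e^{-k_0/(8\mu s)}\le1/N$,

$$\sum_{j\le k}u_ju_j^{\mathsf T}\succeq\frac{km}{2N}\mathbf I_s\qquad\text{for all }k\ge k_0. \tag{13}$$

Fix an order satisfying (13). The first $k_0$ vectors span $\mathbb R^s$. The initialization finds them up to an orthogonal transformation, which we may take to be the identity.

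For $i>k_0$, call a nonzero $z\in\Lambda_N$ *admissible* if $|\langle z,u_j\rangle|\le2q$ for all $j<i$. If an admissible $z$ has $\|z\|^2=h$, then (13) shows that $\langle z,u_j\rangle\ne0$ for at least a fraction $mh/(8q^2N)$ of the indices $j<i$. The probability that $z$ is orthogonal to all $\ell$ drawn vectors is thus at most

$$\exp\left(-\frac{\ell mh}{8q^2N}\right)\le N^{-5h}.$$

By Lemma 1, at most $N^{2h}$ vectors of $\Lambda_N$ have squared length $h$. Summing over $h\ge1$ and over $i$ gives at most $2N^{-2}\le1/N$. Outside an event of this probability, no admissible vector at any step is orthogonal to all the drawn vectors.

We now argue by induction on $i$. Suppose the earlier vectors are correct. If step 2 finds $v\ne u_i$, then $v-u_i$ is admissible and orthogonal to all drawn vectors, which has been excluded. If step 2 finds nothing, the full read gives $u_i$. The output is therefore correct.

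When $u_i\in\Lambda_{i-1}$, the vector $u_i$ itself passes step 2. Each full read after the initialization thus marks a strict inclusion $\Lambda_{i-1}\subsetneq\Lambda_i$. By Lemma 2, there are at most $\frac s2\log_2m$ of these. Full reads cost at most

$$(s+1)\left(k_0+\tfrac s2\log_2m\right)=O(\mu s^2\log N)$$

entries in total, and step 1 costs at most $N\ell=O(q^2N^2\log N/m)$. □

## Appendix E: Proof of Theorem 5

We refine the construction of Appendix A so that it produces flat matrices. Put

$$\beta=m\sqrt s/N\ge1,\qquad b=\lceil20s\log s\rceil.$$

For large $C_1$, we have $(2b+1)^s\le2^{b/4}$, $sb\le N/2$ and $2b\le m$. Reserve $b$ private columns for each of the $s$ rows of $\mathbf W$. There remain $N'=N-sb\ge N/2$ common columns.

### A. Choice of supports

Independently for each row, choose uniformly an ordered list of $\lfloor10m/b\rfloor$ disjoint blocks, each consisting of $b$ common columns. This is possible because $10m\le N'$. Say that the row *covers* the columns in its blocks.

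The number of rows covering a given column is binomial with mean at most $20\beta\sqrt s$. The number covering two given columns is binomial with mean at most $400\beta^2$. The number in which two given columns share a block is binomial with mean at most $sb/N'\le1$.

By the binomial tail bound and $N\le2^{\sqrt s}$, we can fix the blocks so that:

1. each column is covered by at most $120\beta\sqrt s$ rows;
2. each pair of columns is covered by at most $n_1=2400\beta^2+3\log_2N$ rows;
3. each pair of columns shares a block in at most $n_2=6+3\log_2N$ rows.

### B. Choice of entries

We generate the rows one after another, with entries in $\{0,\pm1\}$. For a block of the current row, let $\mathcal X$ be the set of $\{0,\pm1\}$-vectors supported on that block that are orthogonal to all earlier rows and have weight at least $b/10$. Clearly $\mathcal X=-\mathcal X$.

We claim that $|\mathcal X|\ge2^{b/2}$. Among the $2^b$ binary vectors on the block, at least $2^b/(2b+1)^s\ge2^{3b/4}$ have the same inner products with the earlier rows. Subtract one fixed such vector from each of them. At most $\sum_{j<b/10}\binom bj\le2^{0.47b}$ of the differences have weight below $b/10$, and the claim follows.

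Fill the blocks in order with independent uniform elements of their sets $\mathcal X$. Stop as soon as the total weight exceeds $m-b$. This uses at least $\lfloor m/b\rfloor$ blocks and at most $10m/b-9$ blocks, and the final weight is at most $m$. Bring the weight to exactly $m$ by placing ones in the private columns.

The result satisfies $\mathbf W\mathbf W^{\mathsf T}=m\mathbf I_s$. Given the earlier rows, each outcome for a row has probability at most $2^{-(b/2)\lfloor m/b\rfloor}\le2^{-m/4}$. Each outcome $\mathbf W$ therefore has probability at most $2^{-sm/4}$.

### C. Flatness and counting

By property 1, the diagonal entries of $\mathbf P=\mathbf W^{\mathsf T}\mathbf W/m$ are at most $120\beta\sqrt s/m=120s/N$. Entries of $m\mathbf P$ involving a private column are at most one in magnitude.

Consider two distinct common columns $i,j$. The stopping rule depends only on weights, so the signs of the block vectors in a row are independent and uniform. If $i$ and $j$ lie in different blocks of row $r$, then $W_{ri}W_{rj}$ has conditional mean zero given the earlier rows. By properties 2 and 3 and the martingale bound,

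$$|mP_{ij}|\le n_2+\sqrt{6n_1\log N}\le C_1\beta\log N=q$$

except with probability $2N^{-3}$. Hence $\mathbf P\in\mathcal F(q,120)$ with probability at least $1/2$, and at least $2^{sm/4-1}$ matrices $\mathbf W$ have this property.

By (11), each $\mathbf P$ arises from at most $3^{s^2}$ of them. Since $m\ge2b\ge40s$,

$$|\mathcal F(q,120)|\ge2^{sm/4-1}3^{-s^2}\ge2^{sm/8}.$$

By averaging, some fixing of the algorithm's randomness succeeds on at least half of this class. Each entry takes at most $2m+1$ values, so the resulting deterministic algorithm has at most $(2m+1)^T$ outputs. Thus $(2m+1)^T\ge2^{sm/8-1}$, which gives $T\ge c\,sm/\log N$. □

## References

[1] X. Shen and Y. Gu. Subspace projection matrix recovery from incomplete information. Manuscript.

[2] X. Shen and Y. Gu. Restricted isometry property of subspace projection matrix under random compression. *IEEE Signal Processing Letters*, 22(9):1326–1330, 2015.

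[3] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4):2342–2359, 2011.

[4] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9:717–772, 2009.

[5] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[6] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

[7] V. Y. F. Tan, L. Balzano, and S. C. Draper. Rank minimization over finite fields: Fundamental limits and coding-theoretic interpretations. *IEEE Transactions on Information Theory*, 58(4), 2012.

[8] S. Keiper, G. Kutyniok, D. G. Lee, and G. E. Pfander. Compressed sensing for finite-valued signals. *Linear Algebra and its Applications*, 532, 2017.

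[9] A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222, 2018.

[10] O. Regev and N. Stephens-Davidowitz. A simple proof of a reverse Minkowski theorem for integral lattices. arXiv preprint, 2023.

[11] P. Delsarte, J. M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6:363–388, 1977.

[12] M. A. Sustik, J. A. Tropp, I. S. Dhillon, and R. W. Heath. On the existence of equiangular tight frames. *Linear Algebra and its Applications*, 426:619–635, 2007.

[13] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the London Mathematical Society*, 75:436–480, 1997.

[14] D. E. Taylor. Regular 2-graphs. *Proceedings of the London Mathematical Society*, 35:257–274, 1977.

[15] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. In *Advances in Neural Information Processing Systems*, 2013.

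[16] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3:115–126, 2011.

[17] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3):253–263, 2008.
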